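# A Short Proof of the Equivalent Representations of Brown–Resnick Processes

Claude

*Autonomous unpublished manuscript*

## Preface

Brown–Resnick processes are stationary max-stable processes built from Gaussian random fields. They were introduced for Brownian motion in [BR77] and for general variograms in [KSH09], and they serve as models for spatial extremes such as heavy rainfall.

Their definition is poorly suited to simulation on large sets. The main result of Oesting's thesis [Oes09] (see also [OKS12]) is that, for a Gaussian field with continuous paths, the Brown–Resnick process $Z$ has the same law as four other constructions. Two of them, $Z_1$ and $Z_2$, translate the paths at random. The third, $Z_3$, selects paths by the position of their maximum, and $Z_4$ is a mixed moving maxima process. For the last two, the drifted field must tend to $-\infty$.

The aim of this note is a short proof of this result under the same hypotheses. The proof covers the stationarity of $Z$, the finiteness of the rate in $Z_4$ and the lattice version. The error bounds in Chapter 3 of [Oes09] are not treated. There are three ingredients.

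1. **Invariance.** The thesis uses conditional normal densities and then inclusion–exclusion, while [KSH09] uses Laplace transforms. Short proofs by exponential tilting are given in [DM15] and [Has18]. Here one substitution gives the invariance of the whole intensity measure (Lemma 2.1). The underlying identity is known: it links Smith's storm model [Smi90] to the Hüsler–Reiss laws (see [MS26, Section 3.1]), and it also occurs for the Wills functional [Vit96].

2. **Translation of paths.** All four representations follow from one application of Tonelli's theorem (Lemma 2.3). This replaces the regrouping of Poisson processes modulo $m$ in [Oes09], and the factorisation through uniqueness of Lebesgue measure in [KSH09] and [Oes09]. The device comes from Palm theory, and related uses are found in [DHS18], [Las23] and [Has22].

3. **Integrability.** The one estimate needed is that a Gaussian supremum has a finite exponential moment. Both [KSH09] and [Oes09] import it from the theorem of Landau and Shepp [LS70]. General representation results take the corresponding condition as a hypothesis; see [EMOS12, Theorem 4.3] and [Has26, (10) and Proposition 5.4]. We prove it in a few lines (Lemma 2.7). The use of the independent pair $Y+Y'$, $Y-Y'$ is due to Fernique [Fer70]. Evaluating the sum at the maximiser of the difference makes his recursion on tail probabilities unnecessary. I have not seen this step elsewhere.

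The simplification lies in the third step and in this combination. The only Gaussian facts used are the standard normal density, the Laplace and Fourier transforms of a normal variable, and the fact that mean and covariance determine the law.

Chapter 1 fixes the setting. Chapter 2 contains the statements and proofs, in the order of [Oes09].

## Notation

| Symbol | Meaning |
|---|---|
| $G$ | $\mathbb R^d$, or a lattice $a\mathbb Z^d$ with $a>0$ |
| $\ell$ | Lebesgue measure, or $a^d$ times counting measure, respectively |
| $D$ | a countable dense subset of $G$ |
| $C(G)$ | the continuous real functions on $G$ |
| $\mathcal C$ | the $\sigma$-algebra on $C(G)$ generated by the evaluations |
| $\theta_hf$ | the translate $f(\cdot-h)$ |
| $\nu\vert_A$ | the measure $\nu(\cdot\cap A)$ |
| $\stackrel d=$ | equality of all finite-dimensional distributions |

## 1 Introduction

### 1.1 Random fields

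Throughout, $W$ is a centred Gaussian field on $G$ with continuous paths. It is intrinsically stationary with variogram $\gamma$, so that
$$\operatorname{Var}(W(s)-W(t))=2\gamma(s-t).$$
We put
$$\sigma^2(t)=\operatorname{Var}W(t),\qquad \xi(t)=W(t)-\sigma^2(t)/2 .$$
The function $\sigma^2$ is continuous because $e^{-\sigma^2(t)/2}=\mathbb E\cos W(t)$. Hence $\xi$ is a random element of $C(G)$, and $\mathbb Ee^{\xi(t)}=1$. The symbols $\xi_i$ and $\xi_i^{(j)}$ denote independent copies of $\xi$, independent of the Poisson points to which they are attached.

A field $Z$ with standard Gumbel margins is *max-stable* if, for every $n$, the maximum of $n$ independent copies has the law of $Z+\log n$.

### 1.2 Poisson point processes

We use the following standard rules for Poisson processes whose intensities are countable sums of finite measures [LP17, Chapters 3 and 5].

- Restrictions, measurable images and countable independent superpositions are Poisson, with the restricted, image and summed intensity.
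- Attaching independent marks of law $Q$ turns the intensity $\nu$ into $\nu\otimes Q$.
- If $\nu$ is finite and nonzero, then, given their number, the points in uniformly random order are independent with law proportional to $\nu$.

## 2 Brown–Resnick processes

The map $(t,f)\mapsto f(t)$ is continuous in $t$ and measurable in $f$, hence jointly measurable. Therefore $(h,f)\mapsto\theta_hf$ is measurable.

Let $\sum_i\delta_{X_i}$ be a Poisson process on $\mathbb R$ with intensity $e^{-x}dx$. The paths $X_i+\xi_i$ form a Poisson process on $C(G)$ with intensity
$$\Lambda(A)=\int_{\mathbb R}e^{-x}\,\mathbb P(x+\xi\in A)\,dx,\qquad A\in\mathcal C .$$
Every Poisson process $\sum_i\delta_{f_i}$ with this intensity satisfies
$$\mathbb P\Big(\sup_if_i(t_k)\le y_k,\ k=1,\dots,n\Big)=\exp\big(-\Lambda\{f: f(t_k)>y_k\text{ for some }k\}\big).\tag{2.1}$$
To prove a representation, it thus suffices to show that its Poisson process of paths has intensity $\Lambda$.

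### 2.1 Brown–Resnick processes as max-stable processes

**Lemma 2.1.** *Let $Y$ be a centred Gaussian vector in $\mathbb R^n$, possibly degenerate, and let $g:\mathbb R^n\to[0,\infty]$ be measurable. Then*
$$I(Y)=\int_{\mathbb R}e^{-x}\,\mathbb E\,g\Big(\big(x+Y_k-\tfrac12\operatorname{Var}Y_k\big)_{k\le n}\Big)\,dx$$
*depends on $Y$ only through the numbers $\operatorname{Var}(Y_j-Y_k)$.*

*Proof.* We may take $Y_k=\langle v_k,N\rangle$ with $v_k\in\mathbb R^n$ and $N$ standard normal in $\mathbb R^n$. The substitution $u=x+|z|^2/2$ gives
$$\begin{aligned}
(2\pi)^{n/2}I(Y)&=\int_{\mathbb R^n}\int_{\mathbb R}e^{-x-|z|^2/2}\,g\Big(\big(x+\langle v_k,z\rangle-\tfrac12|v_k|^2\big)_k\Big)\,dx\,dz\\
&=\int_{\mathbb R^n}\int_{\mathbb R}e^{-u}\,g\Big(\big(u-\tfrac12|z-v_k|^2\big)_k\Big)\,du\,dz .
\end{aligned}$$
Translating $z$ by $v_1$ replaces every $v_k$ by $v_k-v_1$. Thus $I(Y)=I((Y_k-Y_1)_k)$. By polarisation, the numbers $\operatorname{Var}(Y_j-Y_k)$ determine the covariance matrix of the latter vector. ∎

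The next theorem is due to [BR77] and [KSH09].

**Theorem and Definition 2.2** (cf. [Oes09, Satz 2.4]). *The measure $\Lambda$ is $\sigma$-finite, depends only on $\gamma$, and is invariant under every $\theta_h$, $h\in G$. The field*
$$Z(t)=\max_{i\in\mathbb N}\big(X_i+\xi_i(t)\big),\qquad t\in G,$$
*is stationary and max-stable with standard Gumbel margins, and its law depends only on $\gamma$. It is called the Brown–Resnick process with variogram $\gamma$.*

*Proof.* For $t\in G$ and $y\in\mathbb R$,
$$\Lambda\{f:f(t)>y\}=\mathbb E\int_{y-\xi(t)}^\infty e^{-x}dx=e^{-y}.$$
So the maximum defining $Z(t)$ is almost surely attained, and it is standard Gumbel by (2.1). Moreover, $C(G)$ is exhausted by the cylinder sets $\{f(0)>-n\}$, which have finite measure. Hence $\Lambda$ is $\sigma$-finite and determined by its values on cylinder sets. By Lemma 2.1, these values depend only on $\gamma$.

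The field $\theta_hW$ also has variogram $\gamma$, and its drifted version is $\theta_h\xi$. Therefore $\Lambda$ is invariant under $\theta_h$. By (2.1), the law of $Z$ is stationary and determined by $\gamma$.

Finally, superpose $n$ independent copies of $\sum_i\delta_{X_i}$ and lower all points by $\log n$. The resulting intensity is $ne^{-x-\log n}dx=e^{-x}dx$, which gives max-stability. ∎

### 2.2 Equivalent representations with random translations

**Lemma 2.3.** *Let $\mu$ be a $\sigma$-finite measure on $G$ and let $A\in\mathcal C$. The image of $\mu\otimes\Lambda|_A$ under $(h,f)\mapsto\theta_hf$ has the density*
$$f\mapsto\mu\{h:\theta_{-h}f\in A\}$$
*with respect to $\Lambda$.*

*Proof.* For measurable $g\ge0$, the invariance of $\Lambda$ gives
$$\int_G\int\mathbf 1_A(f)\,g(\theta_hf)\,\Lambda(df)\,\mu(dh)=\int_G\int\mathbf 1_A(\theta_{-h}f)\,g(f)\,\Lambda(df)\,\mu(dh).$$
Now integrate over $h$ first. ∎

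**Theorem 2.4** (cf. [Oes09, Satz 2.6]). *Let $\mu$ be a probability measure on $G$, and let $\sum_i\delta_{(X_i,H_i)}$ be a Poisson process with intensity $e^{-x}dx\,\mu(dh)$. Then*
$$\max_i\big(X_i+\xi_i(\cdot-H_i)\big)\stackrel d=Z .$$

*Proof.* The pairs $(H_i,X_i+\xi_i)$ form a Poisson process with intensity $\mu\otimes\Lambda$. For $A=C(G)$, the density in Lemma 2.3 is $\mu(G)=1$. ∎

**Remark 2.5.** The choice $\mu=\frac1n\sum_{j=1}^n\delta_{h_j}$ gives the process $Z_1$ of [Oes09, Korollar 2.7], which superposes $n$ independent systems of intensity $\frac1ne^{-x}dx$ translated by $h_1,\dots,h_n$. The uniform distribution on a bounded box gives the process $Z_2$ of [Oes09, Korollar 2.8].

### 2.3 Representations based on the maximum of a path

From now on we assume that
$$\lim_{|t|\to\infty}\xi(t)=-\infty\quad\text{almost surely.}\tag{2.2}$$
Then $\Lambda$ is concentrated on the measurable, translation invariant set of functions tending to $-\infty$, and we work on this set. For such a function $f$, put
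$$M(f)=\max_{t\in G}f(t),\qquad T(f)=\min\{t:f(t)=M(f)\},\qquad F(f)=f(\cdot+T(f))-M(f).$$
The minimum is lexicographic, as in [KSH09]. For $x\in\mathbb R$ and $h\in G$,
$$(T,M,F)(x+\theta_hf)=\big(T(f)+h,\ M(f)+x,\ F(f)\big).\tag{2.3}$$

These maps are measurable. Indeed, $M(f)=\sup_Df$, and the coordinates of $T$ are given successively by
$$T_k(f)=\lim_{n\to\infty}\inf\big\{q_k:\ q\in D,\ f(q)>M(f)-\tfrac1n,\ q_j<T_j(f)+\tfrac1n\text{ for }j<k\big\}.$$
To check this, note that the inequalities define decreasing bounded open neighbourhoods of $T(f)$, so the limit is at most $T_k(f)$. If it were smaller, compactness would give a maximiser preceding $T(f)$. Measurability of $F$ follows from that of $T$ and $M$.

For a Borel set $B\subset G$, Lemma 2.3 and (2.3) now yield:
$$\text{the image of }\mu\otimes\Lambda|_{\{T\in B\}}\text{ under }(h,f)\mapsto\theta_hf\text{ is }\ \mu\big(T(f)-B\big)\,\Lambda(df).\tag{2.4}$$

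**Theorem 2.6** (cf. [Oes09, Satz 2.12]). *Assume (2.2). Let $m\in\mathbb N$, let $p\in G$ have positive coordinates, and put*
$$B=G\cap\prod_{k=1}^d\Big(-\frac{mp_k}2,\frac{mp_k}2\Big],\qquad p\cdot j=(p_1j_1,\dots,p_dj_d).$$
*Let $\sum_i\delta_{X_i^{(j)}}$, $j\in\mathbb Z^d$, be independent Poisson processes with intensity $m^{-d}e^{-x}dx$. Then*
$$Z_3=\max_{j\in\mathbb Z^d}\ \max_{i:\,T(\xi_i^{(j)})\in B}\big(X_i^{(j)}+\xi_i^{(j)}(\cdot-p\cdot j)\big)\stackrel d=Z .$$

*Proof.* Put $\mu=m^{-d}\sum_j\delta_{p\cdot j}$. The retained pairs $(p\cdot j,\,X_i^{(j)}+\xi_i^{(j)})$ form a Poisson process with intensity $\mu\otimes\Lambda|_{\{T\in B\}}$. Every half-open box with side lengths $mp_1,\dots,mp_d$ contains exactly $m^d$ of the points $p\cdot j$. So the density in (2.4) equals $1$. ∎

The mixed moving maxima representation will come from (2.4) with $\mu=\ell$. The next lemma shows that its rate is finite. It does not use (2.2).

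**Lemma 2.7.** *For every nonempty compact set $K\subset G$,*
$$\mathbb E\exp\big(\max\nolimits_KW\big)\le\frac{\exp(\max_K\sigma^2)}{\mathbb E\exp(-3\max_K|W|)}<\infty .$$

*Proof.* Let $Y=(W(t_1),\dots,W(t_n))$ with $t_k\in K$, and let $Y'$ be an independent copy. The vectors $Y+Y'$ and $Y-Y'$ are jointly Gaussian and uncorrelated, hence independent. Let $\tau$ be the first index at which $Y-Y'$ is maximal. Then
$$(Y+Y')_\tau=\max_k(Y_k-Y'_k)+2Y'_\tau\ \ge\ \max_kY_k-3\max_k|Y'_k| .$$
Since $\tau$ is independent of $Y+Y'$, and $(Y+Y')_k$ has variance $2\sigma^2(t_k)$, we obtain
$$\mathbb Ee^{\max_kY_k}\cdot\mathbb Ee^{-3\max_k|Y'_k|}\le\mathbb Ee^{(Y+Y')_\tau}=\sum_k\mathbb P(\tau=k)\,e^{\sigma^2(t_k)}\le e^{\max_K\sigma^2}.$$
The second factor on the left is at least $\mathbb E\exp(-3\max_K|W|)$, which is positive because the paths are bounded on $K$. Let $\{t_1,\dots,t_n\}$ increase to a dense subset of $K$ and apply monotone convergence. ∎

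**Theorem 2.8** (cf. [Oes09, Lemma 2.13, Satz 2.14, Bemerkung 2.15] and [KSH09, Theorem 14]). *Assume (2.2). Fix a compact set $B\subset G$ with $\ell(B)>0$, and define*
$$\kappa(A)=\frac1{\ell(B)}\,\mathbb E\Big[e^{M(\xi)}\,\mathbf 1\{T(\xi)\in B,\ F(\xi)\in A\}\Big],\qquad A\in\mathcal C.\tag{2.5}$$
*Then $\lambda^*=\kappa(C(G))$ lies in $(0,\infty)$, and with $Q=\kappa/\lambda^*$ the following hold.*

1. *Let $\sum_i\delta_{(S_i,U_i)}$ be a Poisson process with intensity $\lambda^*\ell(ds)\,e^{-u}du$. Let $\tilde F_i$ be independent with law $Q$, and independent of this process. Then*
$$Z_4=\max_i\big(U_i+\tilde F_i(\cdot-S_i)\big)\stackrel d=Z .$$
2. *The triples $\big(T(\xi_i),\,X_i+M(\xi_i),\,F(\xi_i)\big)$ form a Poisson process with the product intensity $\lambda^*\ell(ds)\,e^{-u}du\,Q(d\varphi)$. In particular, $\lambda^*$ and $Q$ do not depend on $B$.*

*Proof.* Within expectations, write $T,M,F$ for the values at $\xi$. On $\{T\in B\}$ we have $M=\xi(T)\le\max_BW$, so $\lambda^*<\infty$ by Lemma 2.7.

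For $\mu=\ell$, the density in (2.4) is the constant $\ell(B)$. Hence, for measurable $g\ge0$,
$$\begin{aligned}
\int g\,d\Lambda&=\frac1{\ell(B)}\,\mathbb E\Big[\mathbf 1\{T\in B\}\int_G\int_{\mathbb R}g(x+\theta_h\xi)\,e^{-x}dx\,\ell(dh)\Big]\\
&=\int\int_G\int_{\mathbb R}g(u+\theta_s\varphi)\,e^{-u}du\,\ell(ds)\,\kappa(d\varphi).
\end{aligned}\tag{2.6}$$
In the second line we inserted $\xi=M+\theta_TF$ and substituted $u=x+M$, $s=h+T$. Since $\Lambda\neq0$, this forces $\lambda^*>0$. It also says that the paths $U_i+\theta_{S_i}\tilde F_i$ have intensity $\Lambda$, which proves part 1.

By (2.3), every function $\varphi=F(f)$ has $T(\varphi)=0$ and $M(\varphi)=0$, and therefore $(T,M,F)(u+\theta_s\varphi)=(s,u,\varphi)$. So (2.6) shows that the image of $\Lambda$ under $(T,M,F)$ is $\ell(ds)\,e^{-u}du\,\kappa(d\varphi)$. The triples in part 2 are the images of the paths $X_i+\xi_i$ under this map. ∎

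The two descriptions of $Q$ in the thesis can now be read off.

**Corollary 2.9** (cf. [Oes09, Sätze 2.16 and 2.17]). *Assume (2.2).*

1. *If $G=a\mathbb Z^d$ and $W(0)=0$, then $\lambda^*=a^{-d}\,\mathbb P(T(\xi)=0)$, and $Q$ is the law of $\xi$ given $T(\xi)=0$.*
2. *Let $E\subset G\times\mathbb R$ be a Borel set with $0<\int_Ee^{-u}\ell(ds)\,du<\infty$. Given that exactly $n$ indices satisfy $(T(\xi_i),X_i+M(\xi_i))\in E$, the corresponding functions $F(\xi_i)$, in uniformly random order, are independent with law $Q$.*

*Proof.* For part 1, take $B=\{0\}$ in (2.5). On $\{T(\xi)=0\}$ we have $M(\xi)=\xi(0)=0$ and $F(\xi)=\xi$.

For part 2, restrict the process of Theorem 2.8, part 2, to $E\times C(G)$. Its intensity is the product of a finite measure and $Q$, so the last rule of Section 1.2 applies. ∎

**Remark 2.10.** The thesis writes $\inf(\operatorname{argsup})$ for $T$ without specifying an order on $\mathbb R^d$. The choice is immaterial. By [KP90, Lemma 2.6], a continuous Gaussian process on a $\sigma$-compact metric space almost surely has at most one maximiser, provided that its increments between distinct points have positive variance. This holds under (2.2), since $\gamma(h)=0$ with $h\ne0$ would give $\xi(nh)=\xi(0)$ almost surely for all $n$. The proofs above do not use this remark.
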